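# STRONG DUALITY FOR CONVEX RESOURCE ALLOCATION ON DIRECTED ACYCLIC GRAPHS: A SHORT ELEMENTARY PROOF

Claude

*Autonomous unpublished manuscript*

Jobs with positive workloads are ordered by a finite directed acyclic graph, and the time needed for a job is proportional to a fixed negative power of the resource it receives. Monma, Schrijver, Todd and Wei showed that the problem of meeting a deadline with the least resource has a strong dual involving a maximum-weight antichain. They also showed that both optimal solutions are unique and that each determines the other.

We prove this theorem in full without multipliers, linear programming duality, network flows or Dilworth's Theorem. Weak duality comes from the earliest-start schedule and the arithmetic-geometric mean inequality. Equality comes from differentiating the objective along the segment from an optimal solution to an antichain. The symmetric duality theorem of the same authors follows, and a short induction carries both results over to finite perfect graphs.

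*Key words.* Resource allocation, strong duality, antichains, earliest-start schedule, perfect graphs.

## 1. Introduction.

Let $G=(V,E)$ be a finite directed acyclic graph with $V\neq\emptyset$. Its vertices are jobs and its edges are precedence constraints. Fix a real number $k>0$ and workloads $w_i>0$. Performing job $i$ in time $x_i$ consumes $w_ix_i^{-k}$ units of a resource, and all jobs are to be finished by time 1.

A *chain* is a set of vertices lying on a common directed path. An *antichain* is a set, possibly empty, that meets every chain at most once. Let $\mathbf C$ and $\mathbf A$ be the families of chains and antichains. For $S\subseteq V$ we write $\mathbf 1_S$ for the incidence vector of $S$, and $\mathbf x(S)$ for $\sum_{i\in S}x_i$. The allocation problem is

$$
(P)\qquad
\begin{aligned}
\min\quad & f(\mathbf x)\equiv\sum_{i\in V}w_ix_i^{-k}\\
\text{s.t.}\quad & \mathbf x(C)\le 1\quad\text{for all } C\in\mathbf C,\\
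& \mathbf x\ge\mathbf 0,
\end{aligned}
$$

where $f(\mathbf x)=+\infty$ if some $x_i$ is zero.

The main result of Monma, Schrijver, Todd and Wei [MSTW, Theorem 2] is a strong duality theorem for $(P)$, for which they give two derivations. The first applies Lagrangian duality, with a multiplier for every chain. It then eliminates the multipliers by a weighted form of Dilworth's Theorem [Di], and quotes the length-width inequality to identify the dual solution. The second applies Rockafellar's network duality [Ro] to an enlarged graph, decomposes a flow into paths, and finishes with the same appeal to Dilworth's Theorem. One could also combine Fenchel duality with the theorem that the feasible set of $(P)$ is the convex hull of the incidence vectors of antichains (see [Ch, St]).

Each of these routes rests on a general duality theorem together with a combinatorial min-max or polyhedral theorem. The proof below quotes neither. Its key point is that *the incidence vector of every antichain is itself feasible for $(P)$*. Comparing an optimal solution with these vectors gives exactly the inequality that closes the duality gap.

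The individual steps have precedents, and our contribution is to show that they suffice. The use of the arithmetic-geometric mean inequality is taken from [MSTW]. The earliest-start schedule is the classical one of the critical path method; it underlies Stanley's transfer map [St] and the interval description of poset entropy in [CFJJM]. The closest earlier argument known to us is that of Csiszár, Körner, Lovász, Marton and Simonyi [CKLMS]. For a logarithmic objective on a convex corner, they use first-order optimality to obtain a point of the antiblocker. Our differentiation step is the counterpart of theirs for $f$.

In §2 we state and prove the strong duality theorem. In §3 we deduce the symmetric duality theorem, for whose proof [MSTW] refers to an unpublished manuscript. In §4 we extend both theorems to perfect graphs, starting from the definition of perfection by colorings.

## 2. Strong duality.

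For $\mathbf y\ge\mathbf 0$, let $W(\mathbf y)=\max_{A\in\mathbf A}\mathbf y(A)$. The dual problem of [MSTW] is

$$
(D)\qquad \max_{\mathbf y\ge\mathbf 0}\ g(\mathbf y)\equiv\sum_{i\in V}\varphi_i(y_i)-W(\mathbf y),
\qquad\text{where}\quad
\varphi_i(y)=(k+1)\Big(\frac{w_i}{k^k}\Big)^{1/(k+1)}y^{k/(k+1)}.
$$

**THEOREM 1 (Strong Duality [MSTW]).** *Let $G$ be a finite directed acyclic graph, let $k>0$, and let $w_i>0$ for all $i\in V$. Then $f(\mathbf x)\ge g(\mathbf y)$ whenever $\mathbf x$ is feasible for $(P)$ and $\mathbf y\ge\mathbf 0$. Each of $(P)$ and $(D)$ has exactly one optimal solution. These solutions $\mathbf x^*$ and $\mathbf y^*$ satisfy*

$$
f(\mathbf x^*)=g(\mathbf y^*)\qquad\text{and}\qquad y_i^*=kw_i(x_i^*)^{-k-1}\quad\text{for all } i\in V.
$$

PROOF. *Weak duality.* Let $\mathbf x$ be feasible and $\mathbf y\ge\mathbf 0$. We may assume that every $x_i$ is positive, since otherwise $f(\mathbf x)=+\infty$.

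Let $c_i$ be the largest $\mathbf x$-weight of a directed path ending at $i$, and run job $i$ during the interval $(c_i-x_i,\,c_i]\subseteq(0,1]$. If $i$ precedes $j$ on a directed path, then $c_i\le c_j-x_j$, so their intervals are disjoint. The jobs running at time $\tau$ therefore form an antichain $A_\tau$, and

$$
\mathbf x\cdot\mathbf y=\int_0^1\mathbf y(A_\tau)\,d\tau\le W(\mathbf y). \tag{2.1}
$$

Now write

$$
f(\mathbf x)-g(\mathbf y)=\sum_{i\in V}\big[\,w_ix_i^{-k}+x_iy_i-\varphi_i(y_i)\,\big]+\big[\,W(\mathbf y)-\mathbf x\cdot\mathbf y\,\big]. \tag{2.2}
$$

The last bracket is nonnegative by (2.1). Apply the arithmetic-geometric mean inequality to $w_ix_i^{-k}$ and $x_iy_i/k$, with weights $1/(k+1)$ and $k/(k+1)$. It shows that the $i$th bracket is nonnegative, and is zero exactly when

$$
y_i=kw_ix_i^{-k-1}. \tag{2.3}
$$

Hence $f(\mathbf x)\ge g(\mathbf y)$.

*Equality.* The feasible set is compact and contains a positive vector, and $f$ is continuous as a map into $(0,+\infty]$. So $(P)$ has an optimal solution $\mathbf x^*$, with all components positive. Define $\mathbf y^*$ from $\mathbf x^*$ by (2.3); that is, $\mathbf y^*=-\nabla f(\mathbf x^*)$.

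For any antichain $A$, the vector $\mathbf 1_A$ is feasible, and hence so is the segment from $\mathbf x^*$ to $\mathbf 1_A$. By the optimality of $\mathbf x^*$,

$$
0\le\frac{d}{d\epsilon}\,f\big(\mathbf x^*+\epsilon(\mathbf 1_A-\mathbf x^*)\big)\Big|_{\epsilon=0}=\mathbf x^*\cdot\mathbf y^*-\mathbf y^*(A).
$$

Together with (2.1), this gives $W(\mathbf y^*)=\mathbf x^*\cdot\mathbf y^*$. Thus every bracket of (2.2) vanishes at $(\mathbf x^*,\mathbf y^*)$. So $f(\mathbf x^*)=g(\mathbf y^*)$, and $\mathbf y^*$ is optimal by weak duality.

*Uniqueness.* Every optimal pair $(\mathbf x,\mathbf y)$ now makes (2.2) zero, and so satisfies (2.3). Taking $\mathbf x=\mathbf x^*$ gives $\mathbf y=\mathbf y^*$, and taking $\mathbf y=\mathbf y^*$ gives $\mathbf x=\mathbf x^*$. ∎

Inequality (2.1) is the length-width inequality, here proved directly from the schedule. Dilworth's Theorem is not needed because $\mathbf y^*$ is never written as a combination of chains. Its width is bounded one antichain at a time.

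## 3. Symmetric duality.

Given a budget $B>0$, the following pair of problems is also studied in [MSTW]:

$$
(R_B)\qquad \min\ t(\mathbf r)\equiv\max_{C\in\mathbf C}\sum_{i\in C}(w_i/r_i)^{1/k}\qquad\text{s.t.}\quad \mathbf r(V)\le B,\quad \mathbf r\ge\mathbf 0,
$$

$$
(DR_B)\qquad \min\ u(\mathbf z)\equiv\max_{A\in\mathbf A}\sum_{i\in A}(z_i^{k+1}/w_i)^{1/k}\qquad\text{s.t.}\quad \mathbf z(V)\ge B,\quad \mathbf z\ge\mathbf 0.
$$

Here $t(\mathbf r)=+\infty$ if some $r_i$ is zero.

**THEOREM 2 (Symmetric Duality [MSTW, Theorem 3]).** *Under the hypotheses of Theorem 1, let $B>0$.*

(a) *If $\mathbf r$ is feasible for $(R_B)$ and $\mathbf z$ is feasible for $(DR_B)$, then $t(\mathbf r)u(\mathbf z)\ge B$.*

(b) *A single vector $\hat{\mathbf r}$ is the unique optimal solution of both problems, and $t(\hat{\mathbf r})u(\hat{\mathbf r})=B$.*

PROOF. (a) Since $u(\mathbf z)>0$, we may assume that every $r_i$ is positive. The vector with components $x_i=(w_i/r_i)^{1/k}/t(\mathbf r)$ is feasible for $(P)$. Apply (2.1) with $y_i=(z_i^{k+1}/w_i)^{1/k}$, and then Jensen's inequality for the strictly convex function $s\mapsto s^{1+1/k}$. This gives

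$$
t(\mathbf r)u(\mathbf z)\ge\sum_{i\in V}r_i\Big(\frac{z_i}{r_i}\Big)^{1+1/k}\ge\mathbf z(V)\Big(\frac{\mathbf z(V)}{\mathbf r(V)}\Big)^{1/k}\ge B.
$$

If equality holds throughout, then $z_i/r_i$ is constant and $\mathbf z(V)=\mathbf r(V)=B$, so $\mathbf z=\mathbf r$.

(b) Let $F=f(\mathbf x^*)$ and $\hat r_i=(B/F)\,w_i(x_i^*)^{-k}$. Then $\hat{\mathbf r}(V)=B$, so $\hat{\mathbf r}$ is feasible for both problems. Substitution gives

$$
(w_i/\hat r_i)^{1/k}=(F/B)^{1/k}x_i^*,\qquad (\hat r_i^{\,k+1}/w_i)^{1/k}=(B/F)^{1+1/k}\,y_i^*/k.
$$

Since $\mathbf x^*$ is feasible, $t(\hat{\mathbf r})\le(F/B)^{1/k}$. Since $W(\mathbf y^*)=\mathbf x^*\cdot\mathbf y^*=kF$, we have $u(\hat{\mathbf r})=B(B/F)^{1/k}$. Thus $t(\hat{\mathbf r})u(\hat{\mathbf r})\le B$. By (a), equality holds and $\hat{\mathbf r}$ is optimal for both problems.

Any optimal solution of either problem gives equality in (a) when paired with $\hat{\mathbf r}$, and so equals $\hat{\mathbf r}$. ∎

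## 4. Extension to perfect graphs.

Now let $G$ be a finite undirected graph. Let $\mathbf C$ be its family of cliques and $\mathbf A$ its family of anticliques (stable sets, including the empty set). The graph is *perfect* if the chromatic number of each induced subgraph equals the size of a largest clique of that subgraph.

In [MSTW, §6] the duality is extended to perfect graphs by means of Lagrangian duality and Fulkerson's characterizations [Fu]. In our proofs, acyclicity was used only to obtain (2.1), so only that step has to be replaced. We use the following known lemma. Its proof is Lovász's replication argument [Lo], written in terms of weights.

**LEMMA 3.** *Let $G$ be perfect and let $N\ge0$ be an integer. If a nonnegative integer vector $\mathbf m$ satisfies $\mathbf m(C)\le N$ for every clique $C$, then $\mathbf m$ is a sum of $N$ incidence vectors of anticliques.*

PROOF. We use induction on $\mathbf m(V)$, for all $N$ at once. If $\mathbf m$ is a 0–1 vector, color the subgraph induced by its support with at most $N$ colors.

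Otherwise choose $v$ with $m_v\ge2$. By induction,

$$
\mathbf m-\mathbf 1_{\{v\}}=\mathbf 1_{A_1}+\dots+\mathbf 1_{A_N}
$$

for some anticliques $A_j$. As $m_v\ge 2$, we may assume that $v\in A_1$. Put

$$
\mathbf m'=\mathbf m-\mathbf 1_{A_1}=\mathbf 1_{\{v\}}+\mathbf 1_{A_2}+\dots+\mathbf 1_{A_N}.
$$

Every clique $C$ satisfies $\mathbf m'(C)\le N-1$. This follows from the first expression if $v\in C$, and from the second if $v\notin C$. By induction, $\mathbf m'$ is a sum of $N-1$ incidence vectors of anticliques. Adding $\mathbf 1_{A_1}$ gives $\mathbf m$. ∎

**THEOREM 4 ([MSTW, §6]).** *Let $G$ be a finite perfect graph, let $k>0$, and let $w_i>0$ for all $i\in V$. Then the conclusions of Theorems 1 and 2 hold with cliques and anticliques in place of chains and antichains.*

PROOF. Let $\mathbf x$ be feasible for $(P)$, let $\mathbf y\ge\mathbf 0$, and let $N$ be a positive integer. Lemma 3, applied to $m_i=\lfloor Nx_i\rfloor$, gives

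$$
\sum_{i\in V}\lfloor Nx_i\rfloor\,y_i\le N\,W(\mathbf y).
$$

Dividing by $N$ and letting $N\to\infty$, we obtain $\mathbf x\cdot\mathbf y\le W(\mathbf y)$, which is the inequality (2.1). An anticlique meets each clique at most once, so its incidence vector is feasible for $(P)$. The rest of the proofs in §2 and §3 applies unchanged. ∎

## References

[CFJJM] Cardinal, J., Fiorini, S., Joret, G., Jungers, R. M. and Munro, J. I. (2013). Sorting under Partial Information (without the Ellipsoid Algorithm). *Combinatorica* **33** 655–697. arXiv:0911.0086.

[Ch] Chvátal, V. (1975). On Certain Polytopes Associated with Graphs. *J. Combin. Theory Ser. B* **18** 138–154.

[CKLMS] Csiszár, I., Körner, J., Lovász, L., Marton, K. and Simonyi, G. (1990). Entropy Splitting for Antiblocking Corners and Perfect Graphs. *Combinatorica* **10** 27–40.

[Di] Dilworth, R. P. (1950). A Decomposition Theorem for Partially Ordered Sets. *Ann. of Math.* **51** 161–166.

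[Fu] Fulkerson, D. R. (1971). Blocking and Anti-Blocking Pairs of Polyhedra. *Math. Programming* **1** 168–194.

[Lo] Lovász, L. (1972). Normal Hypergraphs and the Perfect Graph Conjecture. *Discrete Math.* **2** 253–267.

[MSTW] Monma, C. L., Schrijver, A., Todd, M. J. and Wei, V. K. (1990). Convex Resource Allocation Problems on Directed Acyclic Graphs: Duality, Complexity, Special Cases, and Extensions. *Math. Oper. Res.* **15** 736–748.

[Ro] Rockafellar, R. T. (1984). *Network Flows and Monotropic Optimization*. Wiley, New York.

[St] Stanley, R. P. (1986). Two Poset Polytopes. *Discrete Comput. Geom.* **1** 9–23.
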